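# Deciding Farkas' alternative over noncommutative ordered division rings: few divisions force large divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas' lemma holds over every linearly ordered division ring. Over a field, one can tell which alternative holds without dividing. We prove that, over every noncommutative ordered division ring, deciding whether $m\ge12$ equations in $n\ge m$ unknowns have a nonnegative solution requires
$$24\,d\,(m+\log s)\ge m^2\log(n/m).$$
Here $d$ is the number of divisions, and the divisors are rational functions over $\mathbb Q$ whose linear representations have total order at most $s$. All other operations are free, and randomization is allowed. Without the sign constraints, Gaussian elimination achieves $d\le m$ and $s=O(m^2)$. With them, $d=O(m)$ forces $s=(n/m)^{\Omega(m)}$ once $n/m$ is large, which matches enumeration of all bases.

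**Keywords:** Farkas lemma, ordered division rings, algebraic computation trees, operator scaling

## 1 Introduction

A theorem of alternatives promises either a solution of a linear system or a certificate that none exists. Bartl [6] showed that this promise does not depend on commutativity, and Dvorak and Kolmogorov [9] verified his theorem in Lean 4. We need the following case of it.

**Theorem 1.1** (`coordinateFarkasBartl`, [6, 9]). *Let $R$ be a linearly ordered division ring. Let $A\in R^{m\times n}$ and $b\in R^m$. Precisely one of these statements is true:*

- *some column $x\ge0$ satisfies $Ax=b$;*
- *some row $y$ satisfies $yA\ge0$ and $yb<0$.*

In the first case we call the input $X=(b\mid A)$ *feasible*. Over a field, Cramer's rule expresses feasibility through signs of polynomials. We ask how much of this survives in the generality of Theorem 1.1.

For linear equations, the price of noncommutativity is known. Inverting a generic $m\times m$ matrix takes $m$ nested inversions (Reutenauer [17]), and Gaussian elimination needs no more. We show that inequalities cost more. Our contributions are the following.

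- We prove a trade-off between the number of divisions and the size of the divisors. It holds in each noncommutative ordered division ring separately.
- We deduce a bound on parallel time that is superlinear in $m$ when $n/m\to\infty$, for rational constants and up to $2^m$ processors.
- We show that the trade-off has the right order for $O(m)$ divisions, and also for fixed $m$ over a wide range of sizes.

The theorem names below are only labels; our proofs have not been machine-checked.

### 1.1 The trade-off

Every noncommutative rational function of $X$ over $\mathbb Q$ can be written as $uL(X)^{-1}v$. Here $u,v$ are rational vectors and $L$ is a square matrix of affine forms. We measure the *size* of a divisor by the order of such an $L$.

An algorithm has *cost* $(d,s)$ if each run divides at most $d$ times and the sizes of its divisors add up to at most $s$. Additions, multiplications and comparisons are not charged. Section 2 gives the exact definitions. Logarithms are to base 2.

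**Theorem 1.2** (`farkasTradeoff`). *Let $R$ be a noncommutative linearly ordered division ring. Let $n\ge m\ge12$. If a randomized algorithm of cost $(d,s)$ decides feasibility over $R$, then*
$$24\,d\,(m+\log s)\;\ge\;m^2\log(n/m).$$

Any number of available nonzero elements can be inverted with a single division, by Montgomery's identity [15]:
$$a_i^{-1}=a_{i+1}\cdots a_k\,(a_1\cdots a_k)^{-1}\,a_1\cdots a_{i-1}. \tag{1}$$
The theorem therefore bounds the number of *rounds* of division.

#### 1.1.1 Example: two equations

Take positive elements $\alpha_1,\alpha_2,\beta_1,\beta_2$ that freely generate a $\mathbb Q$-algebra. They exist in the Mal'cev–Neumann series over a free group. The system
$$\alpha_1\beta_1x=\alpha_1\beta_2,\qquad \alpha_2\beta_1x=\alpha_2\beta_2$$
has the positive solution $\beta_1^{-1}\beta_2$. Distinct words in its four coefficients are distinct words in the generators, so no nonzero polynomial over $\mathbb Q$ vanishes on them. Hence finitely many polynomial sign tests cannot notice a small enough change of one right-hand side. Such a change destroys feasibility.

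In general, each division raises by one the rank at which a linear dependence can be noticed. For equations this delays an algorithm only once. For inequalities, the dependence that matters can be moved to a random subset of the columns. We show that, relative to this subset, small divisors lose half of their progress. The move can be repeated.

### 1.2 Structure of this paper

Section 2 collects quoted results and definitions. Section 3 states the remaining theorems. Sections 4 and 5 prove the two main lemmas, and Section 6 combines them. Section 7 gives the algorithms, and Section 8 examines the hypotheses.

## 2 Preliminaries

Let $Z\supseteq\mathbb Q$ be the centre of $R$. We use the order topology on $R$ and the product topology on $R^N$. The arithmetic operations are continuous wherever they are defined.

The columns of $X=(b\mid A)$ are numbered $0,\dots,n$. For a set $F$ of columns, $X_F$ is the corresponding submatrix. In Section 2.1 and Sections 4–6, $R$ is noncommutative.

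### 2.1 Review of quoted results

A *generalized polynomial* is an element of the free product $R*_ZZ\langle x_1,\dots,x_N\rangle$. If the $c_i$ range over a $Z$-basis of $R$, then the monomials $c_0x_{j_1}c_1\cdots x_{j_k}c_k$ form a $Z$-basis of this algebra. By Albert's theorem [1], $R$ has infinite dimension over $Z$. Facts 1 and 2 rest on this.

**Fact 1** (Amitsur [2]). A nonzero generalized polynomial does not vanish on all of $R^N$.

Call square complex matrices $C_1,\dots,C_N$ of equal order *non-shrinking* if $\dim\sum_iC_iU\ge\dim U$ for every complex subspace $U$.

**Fact 2** (Cohn, Amitsur). Rational matrices $C_1,\dots,C_N$ are non-shrinking if and only if $\sum_iC_ix_i$ is invertible for some $x\in R^N$.

Both conditions are equivalent to invertibility over the free skew field. For the first, see [10, Theorem 1.4]. The second is Amitsur's theorem that a division ring of infinite dimension over an infinite centre has no nontrivial rational identities [3, 8].

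**Fact 3** (Gurvits [11, Theorem 4.6]). Let the $C_i$ be non-shrinking, and let $\varepsilon>0$. There are invertible complex matrices $S,T$ such that $\tilde C_i=SC_iT$ satisfy
$$\sum_i\tilde C_i\tilde C_i^*=I,\qquad \Big\|\sum_i\tilde C_i^*\tilde C_i-I\Big\|\le\varepsilon .$$

**Fact 4** (Tropp [19, Theorem 1.1]). Let $\Sigma$ be a finite sum of independent random positive semidefinite $w\times w$ matrices, each of norm at most 1. If $\mathbb E\Sigma\preceq\mu I$ and $r\ge\mu>0$, then $\Pr[\|\Sigma\|\ge r]\le w(e\mu/r)^r$.

### 2.2 Pencils

A *pencil* is a square matrix $L(X)=L_0+\sum_{i,j}L_{ij}X_{ij}$, with $L_0$ and all $L_{ij}$ rational, that is invertible for at least one $X$ over $R$. A *representation* consists of a pencil $L$, a rational row $u$ and a rational column $v$. Its value is $uL(X)^{-1}v$, and its *size* is the order of $L$.

We recall the standard constructions [8, 12]. A variable or rational constant $a$ is an entry of the inverse of $\left(\begin{smallmatrix}1&-a\\0&1\end{smallmatrix}\right)$, so it has size 2. For sums, products and inverses, respectively, one uses
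$$\begin{pmatrix}L&0\\0&L'\end{pmatrix},\qquad\begin{pmatrix}L&-vu'\\0&L'\end{pmatrix},\qquad \widehat L=\begin{pmatrix}L&v\\u&0\end{pmatrix}.$$
Thus sizes add under sums and products, and grow by one under inversion. Where $L$ is invertible, $\widehat L$ is invertible exactly when $uL^{-1}v\neq0$.

Let $L$ be an $i\times i$ submatrix of $X$ whose leading block of order $i-1$ is invertible, and let $u^T=v=e_i$. Then $\widehat L$ is invertible, and the last entry of $\widehat L^{-1}$ is minus the Schur complement of that block. So the $i$-th pivot of Gaussian elimination has a representation of size $i+1$.

### 2.3 Programs and algorithms

A *program* $P$ is a finite sequence of *values*. Each value is a variable, a constant from $R$, a sum, difference or product of two earlier values, or the inverse of an earlier value. The last operation is a *division*, and its argument is the *divisor*. The domain $\operatorname{dom}P$ consists of the points at which no divisor is zero.

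A *deterministic algorithm* is a finite rooted tree. An inner node either computes a value or branches on the sign of a computed value. Each leaf gives an answer. No input may lead to a division by zero. For a node $\nu$, we write $P_\nu$ for the program formed by the computations strictly above $\nu$.

Let $s$ be a positive integer. The algorithm has *cost* $(d,s)$ if its divisions can be labelled by representations so that:

- the divisor equals the value of the label on every input that reaches the node and makes the label's pencil invertible;
- on every input, at most $d$ divisions are executed, and their labels have total size at most $s$.

A *randomized algorithm* is a probability distribution on finitely many deterministic ones. Bounds on divisions or cost apply to each of them. It *decides* feasibility if it is correct on every input with probability at least $2/3$.

## 3 Statements of the remaining theorems

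### 3.1 Main corollaries

In this subsection, $R$ is noncommutative and $n\ge m\ge12$. The first corollary is a rearrangement of `farkasTradeoff`.

**Corollary 3.1** (`fewOrSmall`). *Let a randomized algorithm of cost $(d,s)$ decide feasibility.*

- *If $d\le Cm$, then $s\ge2^{-m}(n/m)^{m/(24C)}$.*
- *If $s\le2^m$, then $d\ge\frac1{48}m\log(n/m)$.*

The next corollary does not mention sizes. In each round of a *parallel algorithm*, every processor loads an input entry or a rational constant, or applies one arithmetic operation to earlier values. All signs are then announced. The next instructions may depend arbitrarily on these signs and on finitely many random choices.

**Corollary 3.2** (`parallelFarkas`). *A parallel algorithm with at most $2^m$ processors that decides feasibility needs at least $\frac1{12}m\sqrt{\log(n/m)}$ rounds.*

For comparison, Gaussian elimination decides solvability of $Ax=b$ in $O(m)$ rounds on $O(mn)$ processors.

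**Corollary 3.3** (`fixedRows`). *Fix $m$, and let $n\to\infty$ with $(\log n)^2\le s\le n$. The least $d$ such that a randomized algorithm of cost $(d,s)$ decides feasibility is $\Theta(\log n/\log s)$.*

### 3.2 Matching results

**Theorem 3.4** (`fewestDivisions`). *Let $R$ be a linearly ordered division ring. Let $m,n\ge1$. Some deterministic algorithm of cost $\big(\min(m-1,n),\,m\binom{m+n}m\big)$ decides feasibility. If $R$ is noncommutative, no randomized algorithm decides it with fewer divisions, whatever its divisors are.*

For $n\ge2m$ this size is $(n/m)^{O(m)}$. So the exponent in the first part of `fewOrSmall` has the right order. The lower bound in Theorem 3.4 is a decision form of Reutenauer's theorem, and it is the base case of our main argument.

**Theorem 3.5** (`reweighting`). *Let $R$ be a linearly ordered division ring. Let $k$ be an integer with $(10m)^4\le k\le n$. Some randomized algorithm of cost $(d,\,dk^{O(m)})$, where $d=O(m^2\log n/\log k)$, decides feasibility.*

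## 4 Proving the rank-one lemma

**Lemma 4.1** (`zero_of_zero_near_origin`). *A homogeneous generalized polynomial $p$ that vanishes on a neighbourhood of $0$ vanishes on $R^N$.*

*Proof.* First let $\lambda(\eta)=\sum_ia_i\eta b_i$ vanish for all small $\eta\in R$, where the $a_i$ are linearly independent over $Z$. We show that all $b_i$ are zero, by induction on the number of terms.

Otherwise, after reordering and multiplying on the right, we have $b_1=1$. For each $c\in R$, the expression
$$\lambda(\eta c)-\lambda(\eta)c=\sum_{i\ge2}a_i\eta\,(cb_i-b_ic)$$
vanishes for small $\eta$. By induction every $b_i$ is central. Then $\sum_i a_ib_i=0$, which contradicts independence.

Now let $p$ have degree $k\ge1$; degree 0 is trivial. The polarization
$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}\,p\Big(\sum_{i\in J}Y_i\Big)$$
vanishes when all $Y_i$ are small. In each argument it is a sum, over the coordinates, of maps like $\lambda$. We may therefore drop the smallness requirement from one argument at a time. Setting all $Y_i=Y$ gives $k!\,p(Y)=0$. ∎

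**Lemma 4.2** (`taylor`). *Let $g$ be a value of a program $P$. Let $X_0\in\operatorname{dom}P$. There are generalized polynomials $g_0,g_1,\dots$, with $g_k$ homogeneous of degree $k$, such that the following hold for every $Y$.*

1. *If some $g_k(Y)\ne0$, then for all but finitely many $\tau\in\mathbb Q$ we have $X_0+\tau Y\in\operatorname{dom}P$ and $g(X_0+\tau Y)\neq0$.*
2. *If all $g_k(Y)=0$ and $X_0+Y\in\operatorname{dom}P$, then $g(X_0+Y)=0$.*

*Proof.* Run $P$ on $X_0+tY$, with $Y$ formal and $t$ a central indeterminate. Every divisor has a nonzero constant term in $R$, so it is an invertible power series. This gives $g=\sum_kg_k(Y)t^k$.

Now fix $Y$ over $R$. All values lie in the division ring $R(t)$ of fractions of $R[t]$, which embeds in $R((t-\tau))$ for each $\tau\in\mathbb Q$. Induction along $P$ shows the following. As long as $P$ is defined at $X_0+\tau Y$, each value is a power series in $t-\tau$ whose constant term is the value at that point. Taking $\tau=1$ gives (2).

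A nonzero polynomial in $R[t]$ has finitely many rational roots. Hence, for all but finitely many $\tau$, every nonzero value expands as a power series with a nonzero constant term. This includes all divisors, and (1) follows. ∎

**Lemma 4.3** (`dense_domain`). *The domain of a program is open, and it is either empty or dense.*

*Proof.* Openness follows from continuity. For density we use induction on the program. Let $P$ consist of $Q$ followed by the inversion of $g$, and let $X_1\in\operatorname{dom}P$.

Take any $X_0\in\operatorname{dom}Q$. By `taylor`(2), applied to $Q$ with $Y=X_1-X_0$, some $g_k$ is not the zero function. By Lemma 4.1, $g_k(Y)\neq0$ for arbitrarily small $Y$. By `taylor`(1), $X_0+\tau Y\in\operatorname{dom}P$ for some rational $\tau\in(0,1)$. So $\operatorname{dom}P$ is dense in $\operatorname{dom}Q$. ∎

Gaussian elimination with a fixed sequence of pivots is a program. Hence every pencil is invertible on a dense open set. Likewise, the invertible matrices of a given order form a dense open set.

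**Lemma 4.4** (`rankOne`). *Let $P$ be a program in the entries of a matrix, with nonempty domain. Let $Q$ be an initial segment of $P$, followed in $P$ by at most $a$ divisions. For every $X_0\in\operatorname{dom}Q$ there is $Y$ of rank at most $a$ such that $X_0+Y\in\operatorname{dom}P$.*

*Proof.* Rank is subadditive, so it suffices to treat a single division, with divisor $g$. As in the previous proof, some Taylor coefficient $g_k$ at $X_0$ is nonzero.

Substitute $Y_{ij}\mapsto\alpha_i\beta_j$, where the $\alpha_i,\beta_j$ are new variables. If the chosen $Z$-basis of $R$ contains 1, this maps distinct basis monomials to distinct basis monomials. So $g_k$ stays nonzero. By Fact 1, $g_k(\alpha\beta)\ne0$ for some column $\alpha$ and row $\beta$ over $R$. By `taylor`(1), we can take $Y=\tau\alpha\beta$ with a suitable $\tau\in\mathbb Q$. ∎

Call a value of $P$ *null* if it vanishes on all of $\operatorname{dom}P$. A point of $\operatorname{dom}P$ is *regular* for $P$ if only null values vanish there.

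Let $P^+$ be $P$ followed by the inversion of the product of its non-null values. It has one more division than $P$, and its domain is the set of regular points. If $\operatorname{dom}P\ne\emptyset$, this set is a finite intersection of dense open sets, so it is nonempty.

An input *reaches $\nu$ regularly* if it reaches the node $\nu$ and is regular for $P_\nu$. All signs in $P_\nu$ are constant near such an input. Therefore all nearby inputs also reach $\nu$ regularly.

**Lemma 4.5** (`pencil_of_node`). *Let $\nu$ be a node of an algorithm of cost $(d,s)$. Assume that some input reaches $\nu$ regularly. There is a pencil of order $3s$ such that $P_\nu$ is defined wherever this pencil is invertible.*

*Proof.* The inputs reaching $\nu$ contain a nonempty open set $O$. Consider a division above $\nu$, with divisor $g$ and label $(u,L,v)$.

We claim that $g=uL^{-1}v$ at every point $X_1$ where $L$ is invertible and the program preceding this division is defined. Extend that program by Gaussian elimination on $L$, with pivots valid at $X_1$, and compute $g-uL^{-1}v$. This difference vanishes on $O$ wherever it is defined. If it were not null, it would be nonzero on a dense set, by `dense_domain`. This proves the claim.

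Take the direct sum of the matrices $L$ and $\widehat L$ over all divisions above $\nu$. Its order is at most $3s$; pad it with an identity matrix. It is invertible at every point of $O$ where all the $L$ are invertible, so it is a pencil. Wherever it is invertible, the claim shows successively that each divisor of $P_\nu$ is nonzero. ∎

## 5 Proving the sampling lemma

From now on, $r=\lfloor m/2\rfloor$.

**Lemma 5.1** (`sampling`). *Let $m\ge2$ and $q\ge3$. Let $L$ be a pencil of order $\sigma$. Let some disjoint blocks of $q$ columns each be given. Form $F$ by choosing one column from each block, uniformly and independently. With probability at least $1-m\sigma(9/q)^r$, there is $X$ over $R$ such that $L(X)$ is invertible and $\operatorname{rank}X_F\le r$.*

*Proof.* Put $w=m\sigma$.

*Step 1: making the pencil invariant under row operations.* Consider matrices $Y$ with $m$ rows and with columns $0,\dots,n,1',\dots,m'$. We construct rational $w\times mw$ matrices $B_j$, one for each column, such that the square matrix
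$$M(Y)=\sum_{i,j}Y_{ij}\,(e_i\otimes B_j)$$
is invertible at $Y=(X\mid I)$ exactly when $L(X)$ is invertible. Here $e_i\otimes B_j$ has $B_j$ in block row $i$ and zeros elsewhere.

Split a vector $\zeta$ of length $m^2\sigma$ into pieces of length $\sigma$. Call them $\xi$ and $\eta_{il}$, where $1\le i,l\le m$ and $(i,l)\ne(1,1)$. Define $\eta_{11}=L_0\xi-\sum_{i\ge2}\eta_{ii}$, and set
$$B_j\zeta=(L_{lj}\xi)_{l=1}^m\quad(0\le j\le n),\qquad B_{i'}\zeta=(\eta_{il})_{l=1}^m .$$
Then $M(X\mid I)\zeta=0$ says that
$$\eta_{il}=-\sum_{j=0}^nX_{ij}L_{lj}\xi\qquad\text{for all }i,l.$$
The equations with $(i,l)\neq(1,1)$ determine the $\eta_{il}$ from $\xi$. The remaining equation becomes $L(X)\xi=0$. This proves the equivalence.

Also, $M(GY)=(G\otimes I_w)M(Y)$ for every $m\times m$ matrix $G$ over $R$.

*Step 2: scaling.* By Fact 2, the matrices $e_i\otimes B_j$ are non-shrinking. Apply Fact 3 with $\varepsilon<1/(2mw)$, and put $H=\sum_jB_jTT^*B_j^*$.

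The first conclusion of Fact 3 reads $S(I_m\otimes H)S^*=I$. So $H$ is positive definite and $S^*S=I_m\otimes H^{-1}$. The second conclusion then says that $m\sum_jT^*B_j^*H^{-1}B_jT$ is within $\varepsilon$ of $I$. Hence the matrices $D_j=\sqrt{m/(1+\varepsilon)}\,H^{-1/2}B_jT$ satisfy
$$\sum_jD_jD_j^*\preceq mI,\qquad(1-2\varepsilon)I\preceq\sum_jD_j^*D_j\preceq I. \tag{2}$$

*Step 3: sampling.* By (2), each $D_jD_j^*$ has norm at most 1, and the expectation of $\sum_{j\in F}D_jD_j^*$ is at most $(m/q)I$. Since $r\ge m/3$, Fact 4 gives
$$\sum_{j\in F}D_jD_j^*\preceq rI \tag{3}$$
with probability at least $1-w(9/q)^r$. Fix an $F$ that satisfies (3).

*Step 4: deleting variables.* Call $(i,j)$ *kept* if $i\le r$ or $j\notin F$. We show that the kept matrices $e_i\otimes D_j$ are non-shrinking.

Let $U\subseteq\mathbb C^{mw}$ be a subspace. Let $E=\sum_{j\notin F}D_jU$, and let $E'$ be the orthogonal complement of $E$ in $\sum_jD_jU$. The images of $U$ under the kept matrices span a space of dimension
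$$r(\dim E+\dim E')+(m-r)\dim E=m\dim E+r\dim E'.$$
Write $\Pi$ for orthogonal projections and $\|\cdot\|_2$ for the Frobenius norm. By (2) and (3),
$$\begin{aligned}\dim U-1<(1-2\varepsilon)\dim U&\le\sum_j\|D_j\Pi_U\|_2^2\\&\le\sum_j\|\Pi_ED_j\|_2^2+\sum_{j\in F}\|\Pi_{E'}D_j\|_2^2\\&\le m\dim E+r\dim E'.\end{aligned}$$
The last quantity is an integer, so it is at least $\dim U$.

The kept matrices $e_i\otimes B_j$ differ from these by common invertible factors, so they are non-shrinking too. By Fact 2, there is $Y$ over $R$ such that $M(Y)$ is invertible and $Y_{ij}=0$ whenever $i>r$ and $j\in F$.

Perturb the last $m$ columns of $Y$ so that they form an invertible matrix $G$ while $M(Y)$ stays invertible. Write $G^{-1}Y=(X\mid I)$. By Step 1, $L(X)$ is invertible. Moreover, $\operatorname{rank}X_F=\operatorname{rank}Y_F\le r$. ∎

## 6 Proving the trade-off

Put $h=m-r-3$.

**Lemma 6.1** (`hardInputs`). *Let $m\ge2$, $q\ge3$ and $\ell\ge0$ be integers with $(m-1)q^\ell\le n$. Consider a randomized algorithm that makes at most $m-2+\ell h$ divisions. If $\ell\ge1$, assume also that $m\ge12$ and that the algorithm has cost $(d,s)$ with*
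$$3\ell ms(9/q)^r\le0.3 .$$
*Then the algorithm errs on some input with probability at least $0.35$.*

*Proof.* *Inputs on the boundary.* Colour the columns $1,\dots,n$ with $m-1$ colours, using each colour at least $q^\ell$ times. Let $W^\circ$ be the $(m-1)\times(n+1)$ matrix whose column 0 consists of ones and whose column $j\geq1$ is the unit vector of its colour.

By continuity, $W^\circ$ has an open neighbourhood $\Omega$ with the following property. For every $W\in\Omega$ and every choice of one column of each colour, column 0 is a positive combination of the chosen columns.

Let $F\subseteq\{1,\dots,n\}$ contain every colour. An input has *type $F$* if it equals
$$G\begin{pmatrix}W\\z\end{pmatrix}, \tag{4}$$
where $G$ is invertible, $W\in\Omega$, and the row $z$ is zero on $F\cup\{0\}$ and positive elsewhere. Such an input has three properties.

- It is feasible: use one column of each colour from $F$.
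- It is a limit of infeasible inputs. If $z_0$ is made negative, the last row of $G^{-1}$ is a certificate as in Theorem 1.1.
- It is a limit of inputs of type $F'$, for every $F'\subseteq F$ that contains every colour.

*Typical inputs.* Say that $F$ is *invisible* to a program $P$ if some $X$ regular for $P$ has $\operatorname{rank}X_{F\cup\{0\}}\le m-1$.

Such an $X$ has the form (4) with $z$ zero on $F\cup\{0\}$, provided that we drop the other conditions on $W$ and $z$. So the composition of $P^+$ with (4), viewed as a program in the free entries of $G,W,z$, has nonempty domain. By `dense_domain`, this domain is dense and open. The parameters allowed for type $F$ also form an open set.

Call an input of type $F$ *typical* if it is regular for every $P_\nu$ to which $F$ is invisible. Here $\nu$ ranges over the finitely many nodes of all trees of the algorithm. By the previous paragraph, every open set that contains an input of type $F$ contains a typical one.

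*The distribution.* Fix a set $F_0$ with exactly $q^\ell$ columns of each colour. Given $F_i$ with $i<\ell$, cut each of its colour classes into consecutive blocks of size $q$. Form $F_{i+1}$ by choosing one column from each block, uniformly and independently. Every $F_i$ contains every colour.

For each input $X$, fix an open neighbourhood $N(X)$ with this property: every node of any tree that $X$ reaches regularly is reached regularly by all of $N(X)$.

For each possible sequence $F_0,\dots,F_i$, choose a typical input $X_i$ of type $F_i$ in
$$N(X_0)\cap\dots\cap N(X_{i-1}).$$
For $i\ge1$ this is possible because the intersection is an open set containing $X_{i-1}$. Finally choose an infeasible $X'\in N(X_\ell)$. Our random input is $X_\ell$ or $X'$, each with probability $1/2$.

*The run of one tree.* Fix one of the trees, and put $d_i=m-2+ih$. Let $\mathcal E_i$ be the event that $X_i$ reaches regularly every node on its path that has at most $d_i$ divisions above it.

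The event $\mathcal E_0$ always holds. Indeed, for such a node $\nu$, the program $P_\nu^+$ has nonempty domain and at most $m-1$ divisions. Apply `rankOne` to the empty initial segment and the zero matrix. It gives a regular point of rank at most $m-1$. So $F_0$ is invisible to $P_\nu$, and the typical input $X_0$ is regular for $P_\nu$.

Now let $i<\ell$, and condition on $F_0,\dots,F_i$ such that $\mathcal E_i$ holds. Let $\nu$ be the last node on the path of $X_i$ with at most $d_i$ divisions above it. This node does not depend on $F_{i+1}$. Since $X_{i+1}\in N(X_i)$, the input $X_{i+1}$ reaches $\nu$ and all earlier nodes regularly. If $\nu$ is a leaf, then $\mathcal E_{i+1}$ holds.

Otherwise exactly $d_i$ divisions lie above $\nu$. Apply `sampling` to the pencil from `pencil_of_node`. With probability at least $1-3ms(9/q)^r$, the domain of $P_\nu$ contains a matrix of rank at most $r$ on $F_{i+1}$. Its rank on $F_{i+1}\cup\{0\}$ is at most $r+1$.

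Suppose that this happens. Let $\mu$ be a later node on the path of $X_{i+1}$ with at most $d_{i+1}$ divisions above it. Then $P_\mu^+$ has nonempty domain and at most $h+1$ divisions after $P_\nu$. By `rankOne`, some regular point of $P_\mu$ has rank at most
$$(r+1)+(h+1)=m-1$$
on $F_{i+1}\cup\{0\}$. So $F_{i+1}$ is invisible to $P_\mu$, and $X_{i+1}$ is regular for $P_\mu$. Thus $\mathcal E_{i+1}$ holds.

It follows that $\Pr[\mathcal E_\ell]\ge0.7$. The tree makes at most $d_\ell$ divisions, so on this event $X_\ell$ reaches its leaf regularly. Then $X'$ reaches the same leaf, and one of the two answers is wrong. Every tree therefore errs with probability at least $0.35$ on our random input. Averaging over the trees finishes the proof. ∎

*Proof of `farkasTradeoff`.* Every label has size at least 1, so we may assume $d\le s$. Let $\ell\ge0$ be least with $d\le m-2+\ell h$. Since $1\le h\le m-2$, we have $\ell h\le d$, and hence $\ell\le s$.

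Put $q=\lceil9(10ms^2)^{1/r}\rceil$. Then $3\ell ms(9/q)^r\le0.3$. The algorithm errs with probability at most $1/3$, so `hardInputs` forces $(m-1)q^\ell>n$. Therefore
$$d\ge\ell h\ge\frac{h\log(n/m)}{\log q}.$$
For $m\ge12$ we have $h\ge m/4$ and
$$\log q\le\log10+\frac3m\big(\log(10m)+2\log s\big)\le\frac{6(m+\log s)}m .$$
Substituting these bounds gives the theorem. ∎

*Proof of the lower bound in `fewestDivisions`.* The case $m=1$ is trivial. For $n\ge m-1\ge1$, use `hardInputs` with $\ell=0$, which needs no labels. For $n<m-1$, first set all rows after the first $n+1$ to zero. ∎

*Proof of `parallelFarkas`.* Suppose that there are $t$ rounds. By Section 2.2, every value has a representation of size at most $2^t$. Merge the inversions of each round into one division, using (1). This gives an algorithm of cost $(t,\,t2^m2^t)$.

Now `farkasTradeoff` yields $48t(m+t)\ge m^2\log(n/m)$. By `fewestDivisions` we have $t\ge m-1$, so $m+t\le3t$. Hence $144t^2\ge m^2\log(n/m)$. ∎

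## 7 Proving the upper bounds

A nonnegative solution of minimal support uses linearly independent columns. Otherwise we could move along a kernel vector until a coordinate became zero.

*Proof of the upper bound in `fewestDivisions`.* Put $k=\min(m-1,n)$. In round $i=1,\dots,k$ we compute the inverses of all invertible $i\times i$ submatrices of $A$.

Such a submatrix is invertible exactly when it contains an invertible block of order $i-1$ with nonzero Schur complement. We compute one complement for each submatrix that contains an invertible block. We invert all nonzero complements at once by (1). The inverse matrices then follow by ring operations. There are at most $\binom{m+n}m$ complements in total, each of size at most $m$.

We can now solve $A_Jx=b$ and test $x\ge0$ for every independent set $J$ of at most $k$ columns. It remains to treat $|J|=m$ and $k=m-1$.

For $j\in J$, if $A_{J\setminus j}$ has rank $m-1$, ring operations give a row $y\ne0$ with $yA_{J\setminus j}=0$. The matrix $A_J$ is invertible exactly when this happens and $yA_j\ne0$. In that case $(yA_j)x_j=yb$ determines the sign of $x_j$ without a division. ∎

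*Proof of `reweighting`.* We adapt Clarkson's algorithm [7], with larger weight increases as in [5].

For each $J$ such that $(b\mid A_J)$ has independent columns, take the first set of rows on which this matrix is invertible. Let $y_J$ be the solution of $yA_J=0$, $yb=-1$ supported on these rows. Note that $|J|<m$.

If the subsystem on a set $S$ of columns is infeasible, then some $y_J$ with $J\subseteq S$ certifies this. To see it, use Theorem 1.1 to choose a certificate $y$ with $yb=-1$ that vanishes on a maximal subset of $S$. Let $J$ be a basis of that subset. If $y_J$ were not a certificate, moving from $y$ towards $y_J$ would produce a certificate with one more zero.

Start with weight 1 on every column. In each round, draw $k$ columns independently, in proportion to their weights. Invert all invertible square submatrices of the sampled system, including the column $b$. This takes $m$ divisions of total size $k^{O(m)}$.

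If the sample is feasible, answer "feasible". Otherwise find a certificate $y_J$ for it, and put $V=\{j:y_JA_j<0\}$. If $V$ carries at most a fraction $k^{-1/2}$ of the weight, call the round *successful* and multiply the weights in $V$ by $\sqrt k/m$.

Take a union bound over the positions of $J$ in the sample. It shows that a round neither answers nor succeeds with probability at most
$$k^m(1-k^{-1/2})^{k-m}\le\tfrac12 .$$
Suppose that the system is feasible. Every $V$ meets the support of a fixed solution with at most $m$ nonzero coordinates. After $t$ successful rounds, comparing the heaviest of these columns with the total weight gives
$$(\sqrt k/m)^{t/m}\le n(1+1/m)^t\le ne^{t/m}.$$
Hence $t\le t_0=\lfloor4m\log n/\log k\rfloor$, and the expected number of rounds is at most $2(t_0+1)$. We answer "infeasible" after $6(t_0+1)$ rounds. By Markov's inequality, the error probability is at most $1/3$. ∎

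*Proof of `fixedRows`.* The lower bound is `farkasTradeoff`. For the upper bound, use `reweighting` with $k=\lfloor s^{c/m}\rfloor$ for a small constant $c>0$. The total size is $O(\log n)\,s^{1/3}$, which is at most $s$ for large $n$. ∎

## 8 Counterexamples

Each of the following changes destroys the lower bound.

- If $R$ is commutative, Cramer's rule decides feasibility with no divisions.
- If the condition $x\ge0$ is dropped, Gaussian elimination has cost $(m,\,m(m+1))$ for every $n$.
- If sizes are ignored, $m-1$ divisions suffice for every $n$, by `fewestDivisions`.
- If infinite trees are allowed and $R$ is countable, an algorithm can identify its input by comparisons with constants. It then answers without dividing.

## 9 Related work

### 9.1 Lower bounds

The closest earlier results concern matrix inversion in the free skew field. Reutenauer [17] showed that it has inversion height $m$. Hrubeš and Wigderson [12] showed that it needs formulas of size $2^{\Omega(m)}$, and hence depth $\Omega(m)$. Gaussian elimination prevents any larger bound on divisions or depth for that problem. Over commutative fields, Mulmuley [16] proved polynomial lower bounds on parallel time for flow problems in a model without bit operations.

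We know of no earlier lower bound that separates linear inequalities from linear equations over ordered division rings.

### 9.2 Techniques

Expansion of noncommutative rational functions around a point is standard [20]. Arvind, Chatterjee and Mukhopadhyay [4] combine it with induction on nested inversions for identity testing. The substitution $Y_{ij}\mapsto\alpha_i\beta_j$ is a classical embedding of free algebras that lowers rank [8].

The lemma `sampling` is a noncommutative relative of Karger's sampling theorem for matroids [13]. Its proof first normalizes and then applies matrix concentration, as in spectral sparsification [18]. Hiding random sets from successive parallel rounds goes back to Karp, Upfal and Wigderson [14].

## 10 Conclusion

The statement of Farkas' lemma carries over to ordered division rings unchanged, but its division-free decision procedure fails in every noncommutative one. Moreover, when $n/m$ is large, an algorithm cannot match Gaussian elimination in both the number and the size of its divisors.

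Our theorem does not bound sequential running time superpolynomially, because $T$ operations can build a divisor of size exponential in $T$. We also do not treat divisors that need constants from $R\setminus\mathbb Q$, except in `fewestDivisions`. Finally, when $m$ grows, a factor of order at least $m$ separates `farkasTradeoff` from `reweighting`.
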